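\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal{K}}

\title{Any finite strictly sublinear cycle--convergence curve of GMRES($m$), $m\ge4$, is attained by a normal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all finite cycle--convergence curves of GMRES($m$), $m\ge4$, for nonsingular normal matrices: the ratios of consecutive residual norms are at most one, increase strictly until they possibly become constant, and are otherwise arbitrary. This description fails for $m\le2$. We also prove, for every $m$, that a nonsingular matrix with minimal polynomial of degree greater than $m$ has sublinear cycle--convergence for all complex initial residuals only if it is normal.
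\end{abstract}

\section{Introduction}

The \textit{generalized minimal residual method} (GMRES) of Saad and Schultz \cite{SS} solves a nonsingular system
\[
Ax=b,\qquad A\in\mathbb{C}^{n\times n},\quad b\in\mathbb{C}^n,
\]
by minimizing the $2$-norm of the residual. Starting from $r_0=b-Ax_0$, its $j$-th step finds the shortest vector in $r_0+A\K_j(A,r_0)$, where
\[
\K_j(A,r)=\operatorname{span}\{r,Ar,\dots,A^{j-1}r\}.
\]
To limit work and storage, one usually stops after $m$ steps and begins again from the current residual. This gives the \textit{restarted GMRES}, or GMRES($m$), and each group of $m$ steps is a \textit{cycle}. We assume exact arithmetic.

Let $r_k$ be the residual after $k$ cycles. Then $r_k=p_k(A)r_{k-1}$, where $\deg p_k\le m$ and $p_k(0)=1$. Among vectors of this form, $r_k$ is characterized by $r_k\perp A\K_m(A,r_{k-1})$. Consequently,
\begin{equation}\label{orth}
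\langle h(A)r_{k-1},r_k\rangle=h(0)\|r_k\|^2\qquad\text{whenever }\deg h\le m.
\end{equation}

\begin{definition}[attainable ratios]
The ratios of GMRES($m$) are $\rho_k=\|r_k\|/\|r_{k-1}\|$. The cycle--convergence is sublinear if they are nondecreasing, and strictly sublinear if they are increasing. Positive numbers $\sigma_1,\dots,\sigma_q$ are attainable if some nonsingular normal matrix, of any order, and some $r_0$ give $\rho_k=\sigma_k$ for $k=1,\dots,q$.
\end{definition}

Vecharynski and Langou \cite{VL10} proved that the cycle--convergence is sublinear for normal matrices, and that the ratios are constant if $n=m+1$; see also \cite{BJK}. For general matrices the possible curves are well understood. Any nonincreasing curve occurs for full GMRES \cite{GPS}, and any decreasing curve occurs at the initial cycles of GMRES($m$) \cite{VL11}. The norms inside those cycles can be prescribed too, except that stagnation before a restart is mirrored after it \cite{DM,So}. These constructions for GMRES($m$) do not impose normality. For Hermitian and normal matrices, Colbrook, Stepaniants and Townsend \cite{CST} recently analyzed the limiting \textit{directions} of the residuals and settled Forsythe's conjecture. To our knowledge, it has not been determined which sublinear curves of residual \textit{norms} actually occur.

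In this paper we turn the theorem of \cite{VL10} into a necessary and sufficient condition. For $m\ge4$, positive numbers $\sigma_1,\dots,\sigma_q$ are attainable if and only if
\begin{equation}\label{cond}
\sigma_1<\dots<\sigma_s=\sigma_{s+1}=\dots=\sigma_q\le1\qquad\text{for some }1\le s\le q.
\end{equation}
If $\sigma_q<1$, a positive definite matrix of order $m+s$ suffices. Some restriction on $m$ is needed, since (\ref{cond}) is not sufficient for $m=1,2$. We do not settle $m=3$, but we show that, for every $m$, each finite decreasing sublinear curve is attained within a factor of $2$. We also extend the inequality of \cite{VL10} to the steps inside the cycles, and prove that its normality assumption is necessary unless GMRES($m$) always terminates in one cycle.

Our tools have several sources. Viewing a cycle as a map on spectral weights goes back to Akaike \cite{Ak} and Forsythe \cite{Fo}. The use of the Cauchy--Schwarz inequality in (\ref{orth}) is taken from Faber, Liesen and Tich\'y \cite{FLT}. Formula (\ref{dual}) below is a form of the duality of de Boor and Saff \cite{dBS}; this duality and the passage to reciprocal eigenvalues are also used in \cite{CST}. Section 2 adapts these tools so that cycles can be run backwards. The main theorem is proved in Section 3. Section 4 treats small $m$, and Section 5 treats nonnormal matrices.

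\section{Spectral weights, their Cauchy transform and the reversed cycle}

Until Section 5, $A$ is nonsingular and normal. If $\lambda$ is an eigenvalue, we call $u=1/\lambda$ a \textit{node}. The \textit{weight} $w(u)$ of a vector $r$ is the squared norm of its component in the corresponding eigenspace. Nodes of weight zero are discarded, and $|w|=\sum_uw(u)=\|r\|^2$. The weights of $p(A)r$ are $|p(1/u)|^2w(u)$, so all ratios depend only on the weights of $r_0$, up to a common factor. Any positive weights on finitely many nonzero nodes are realized by $A=\operatorname{diag}(1/u)$ and $r=(\sqrt{w(u)})_u$.

Let $r_{k,j}$ be the residual after $j$ steps of cycle $k$, so that $r_{k,0}=r_{k-1}$ and $r_{k,m}=r_k$. Our first lemma says that the first $j$ steps after a restart never gain more than the last $j$ steps before it. For $j=m$, parts (a) and (b) are the results of \cite{VL10}.

\begin{lemma}\label{mirror}
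Let $m,k\ge1$ and $r_k\ne0$.
\begin{itemize}
\item[(a)] $\|r_k\|^2\le\|r_{k,m-j}\|\,\|r_{k+1,j}\|$ for $j=1,\dots,m$. In particular, $\rho_k\le\rho_{k+1}$.
\item[(b)] If $n=m+1$, equality holds for every $j$.
\item[(c)] If $\rho_k=\rho_{k+1}$, then $\rho_l=\rho_k$ for all $l\ge k$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $r_{k+1,j}=p(A)r_k$ with $\deg p\le j$ and $p(0)=1$. By (\ref{orth}),
\[
\|r_k\|^2=\langle p(A)r_{k,m-j},r_k\rangle=\langle r_{k,m-j},y\rangle,\qquad y=p(A)^Hr_k.
\]
Normality gives $\|h(A)^Hr_k\|=\|h(A)r_k\|$ for every polynomial $h$. Thus $\|y\|=\|r_{k+1,j}\|$, and (a) follows from the Cauchy--Schwarz inequality.

The same identity shows that $y$ is the shortest vector in $r_k+A^H\K_j(A^H,r_k)$. Let $n=m+1$. Since $r_k$ and $r_{k+1}$ are nonzero, both $r_{k-1}$ and $r_k$ have $m+1$ nodes. Hence $A^H\K_j(A^H,r_k)$ and $\K=\K_{m-j+1}(A,r_{k-1})$ have complementary dimensions, and they are orthogonal by (\ref{orth}). So $y$ is the projection of $r_k$ onto $\K$. Both $y$ and $r_{k,m-j}$ lie in $\K$ and are orthogonal to its hyperplane $A\K_{m-j}(A,r_{k-1})$. They are therefore parallel, which gives (b).

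If $\rho_k=\rho_{k+1}$, then $p_{k+1}(A)^Hr_k$ is parallel to $r_{k-1}$. It has the same weights as $r_{k+1}$, so $\rho_{k+2}=\rho_k=\rho_{k+1}$. Induction gives (c).
\end{proof}

Thus (\ref{cond}) is necessary for every $m$. To construct examples, we recover $r_{k-1}$ from $r_k$. The \textit{Cauchy transform} of positive weights $w$ on a set $S$ is
\[
F(z)=\sum_{u\in S}\frac{w(u)}{z-u}.
\]
It has $\#S-1$ zeros, counted with multiplicity, and none lies in $S$. If the nodes are real, there is one zero between any two consecutive nodes.

\begin{lemma}\label{back}
Let $v_1,\dots,v_m$ be distinct nonzero zeros of $F$, and let $P(u)=\prod_j(1-v_j/u)$. Put $w^-=w/|P|^2$ on $S$, and give $w^-$ arbitrary nonnegative values at $v_1,\dots,v_m$. Then one cycle of GMRES($m$) maps $w^-$ to $w$. If $Z$ is the list of the remaining zeros of $F$, then
\begin{equation}\label{dual}
w(u)\,w^-(u)=|w|^2\left|\frac{u^m\prod_{z\in Z}(u-z)}{\prod_{u'\in S\setminus\{u\}}(u-u')}\right|^2,\qquad u\in S.
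\end{equation}
\end{lemma}

\begin{proof}
Let $r$ have the weights $w^-$, and let $p(\lambda)=\prod_j(1-v_j\lambda)$. Then $p(A)r$ has the weights $w$. The polynomials $h_j(\lambda)=\lambda p(\lambda)/(1-v_j\lambda)$ form a basis of the polynomials of degree at most $m$ that vanish at $0$, and
\[
\langle h_j(A)r,p(A)r\rangle=\sum_{u\in S}\frac{w^-(u)|P(u)|^2}{u-v_j}=-F(v_j)=0.
\]
So $p(A)r$ is the GMRES residual. Next,
\[
F(x)=|w|\,\frac{\prod_j(x-v_j)\prod_{z\in Z}(x-z)}{\prod_{u\in S}(x-u)}.
\]
Its residue at $u$ is $w(u)$. Dividing by $|P(u)|$ and taking the squared modulus gives (\ref{dual}).
\end{proof}

\section{The attainable cycle--convergence of GMRES($m$)}

In this section $m\ge4$ and $\delta>0$ is small. Put
\[
U=\delta^{-3},\qquad e_k(t)=\begin{cases}1+\delta t,&k\text{ even},\\2-\delta t,&k\text{ odd},\end{cases}
\]
and consider the $m+1$ nodes
\[
E=\{U,e_0(0),e_0(1),e_1(0),e_1(1)\}\cup N,\qquad N=\{3,\dots,m-2\},
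\]
where $N$ is empty for $m=4$.

The idea is as follows. Almost all the weight of $r_k$ will lie at $U$ and on the pair $e_k(0),e_k(1)$. Between the two nodes of the other pair we insert one more node, which cycle $k+1$ removes exactly. Its weight is of order $\delta$, too small to affect $\|r_k\|$ in the limit. Yet it changes $\|r_{k-1}\|$ by any desired factor greater than one. We first locate the zeros of the Cauchy transform of such weights.

\begin{lemma}\label{zeros}
Let $a,\gamma>0$, $0<\tau<1$ and $\tau'\in\mathbb{R}$. Suppose that, as $\delta\to0$,
\[
w(U)=1,\qquad w(e_k(0))\to a\tau,\qquad w(e_k(1))\to a(1-\tau),
\]
and that a node $e_{k+1}(\tau'+o(1))$ has weight $\delta(a\gamma+o(1))$. Suppose that the remaining nodes, called minor, are fixed in number, have weights $o(\delta)$, and lie in $N$ or have the form $e_j(t+o(1))$ with fixed $j,t$. Then the zeros of $F$ are
\[
U\Big(\frac a{1+a}+o(1)\Big),\qquad e_k(\tau+o(1)),\qquad e_{k+1}(\tau'+\gamma+o(1)),
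\]
and one zero $u+o(\delta)$ for each minor node $u$.
\end{lemma}

\begin{proof}
Locally uniformly for complex $t$ outside a finite set,
\begin{align*}
UF(Ut)&\to\frac1{t-1}+\frac at,\\
(-1)^k\delta F(e_k(t))&\to a\Big(\frac\tau t+\frac{1-\tau}{t-1}\Big),\\
(-1)^{k+1}F(e_{k+1}(t))&\to a\Big(\frac\gamma{t-\tau'}-1\Big).
\end{align*}
For $u\in N$, the function $F(u+\delta t)$ tends to a nonzero constant. Take small circles in the $t$-plane around the zeros of these limits and the limiting positions of the nodes. By the argument principle, the number of zeros minus the number of poles in each circle is eventually that of the limit. This yields the listed zeros. Their number is one less than the number of nodes, so there are no others.
\end{proof}

We next choose the limiting weights. Let $s\ge2$, $0<\sigma_1<\dots<\sigma_s<1$ and $1<\kappa<\sigma_s^{-2}$. Define $a_s,\dots,a_0$ by
\begin{equation}\label{ak}
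1+a_s=\kappa,\qquad(1+a_{k-1})(1+a_k)=\sigma_k^{-2}.
\end{equation}
Then $a_s,a_{s-1}>0$ and $a_{k-1}>a_{k+1}$. Define angles $\psi_k\in(0,\pi/2)$ and $\varphi_k\in[0,\pi/2)$ by $\varphi_s=0$, $\varphi_{s-1}=\pi/4$ and
\begin{equation}\label{angles}
\cos^2\psi_k=\frac{a_{k+1}}{a_{k-1}},\qquad\varphi_{k-1}=|\varphi_{k+1}-\psi_k|,\qquad k=s-1,\dots,1.
\end{equation}

\begin{lemma}\label{generic}
The number $\kappa$ can be chosen so that $\varphi_j\ne0$ for $j<s$, and $\varphi_j\ne\varphi_l$ whenever $j<l$ have the same parity.
\end{lemma}

\begin{proof}
For the indices $i$ of one parity, (\ref{ak}) gives $1+a_i=c_i/x$. Here $x$ is $\kappa$ or $1/\kappa$, the $c_i$ do not depend on $\kappa$, and $c_i>c_{i+2}>x$. Thus
\[
\psi_{i+1}(x)=\arctan\sqrt{\frac{c_i-c_{i+2}}{c_{i+2}-x}}.
\]
By (\ref{angles}), a forbidden equality implies one of finitely many relations $\sum_in_i\psi_{i+1}(x)=\text{const}$, where $i$ runs over one parity and $n_j=\pm1$. Let $i$ be the largest index with $n_i\ne0$. The sum is analytic for $x<c_{i+2}$, and its derivative is unbounded as $x\uparrow c_{i+2}$, since exactly one term is singular there. So the sum is not constant, and only countably many $\kappa$ are excluded.
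\end{proof}

The following lemma contains the construction.

\begin{lemma}\label{approx}
Let $m\ge4$, $s\ge2$ and $0<\sigma_1^*<\dots<\sigma_s^*<1$. There is a closed cube $\Omega\subset\mathbb{R}^s$ centered at $\sigma^*$ such that, for all small $\delta$, there are weights $w_0,\dots,w_{s-1}$ on positive nodes with the following properties. Nodes and weights depend continuously on $\sigma\in\Omega$. Each $w_{k-1}$ arises from $w_k$ by Lemma~\ref{back}, using simple zeros. The weights $w_{s-1}$ have $m+1$ nodes, and $w_0$ has $m+s$. The ratios $(\rho_1,\dots,\rho_s)$ generated by $w_0$ tend to $\sigma$ as $\delta\to0$, uniformly on $\Omega$.
\end{lemma}

\begin{proof}
Fix $\kappa$ for $\sigma^*$ by Lemma~\ref{generic}. Take $\Omega$ so small that the assumptions before (\ref{ak}) and the conclusions of that lemma hold on $\Omega$. All limits below are valid along any sequence with $\delta\to0$ and $\sigma$ convergent in $\Omega$, so they are uniform. Put
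\[
\tau_j=\cos^2\varphi_j\ \ (j<s),\qquad\tau_s=-1,\qquad\gamma_k=\cos\varphi_{k+1}\sin\varphi_{k+1}\tan\psi_k\ \ (1\le k\le s-2).
\]
Then $\gamma_k>0$, $0<\tau_j<1$ for $j<s$, and the $\tau_j$ with indices of the same parity are distinct. For $u\in E$ let
\[
L(u)=\frac{u^m}{\prod_{u'\in E\setminus\{u\}}(u-u')}.
\]
We have $L(U)\to1$, while $|L|$ has exact order $\delta^2$ on the two pairs and $\delta^3$ on $N$.

Write $\hat w_k=w_k/w_k(U)$. We will arrange that, for $k=s-2,\dots,0$, all points of $E$ are nodes of $w_k$ and
\begin{itemize}
\item[(i)] $\hat w_k(e_k(0))\to a_k\tau_k$ and $\hat w_k(e_k(1))\to a_k(1-\tau_k)$;
\item[(ii)] $\hat w_k(u)\hat w_{k+1}(u)=(1+o(1))L(u)^2$ for the other $u\in E$;
\item[(iii)] the nodes outside $E$ are $\theta_j=e_{j+1}(\tau_{j+1}+o(1))$, $\max(k,1)\le j\le s-1$, with $\hat w_k(\theta_j)=o(\delta)$ for $j>k$, and $\hat w_k(\theta_k)=\delta a_k\gamma_k$ if $k\ge1$.
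\end{itemize}

\textit{Step 1: the last weights.} The nodes of $w_{s-1}$ are those of $E$, with $e_s(1)$ replaced by $\theta_{s-1}=e_s(-1)$. Assign the weight $1$ to $U$, the weight $a_{s-1}/2$ to each of $e_{s-1}(0)$ and $e_{s-1}(1)$, the weight $\delta^3$ to each node of $N$, and the weight $L(e_s(0))^2/a_s$ to $e_s(0)$. Determine the weight of $\theta_{s-1}$ from the linear equation $F(e_s(1))=0$. It equals $\delta(2a_{s-1}+o(1))$, so it is positive. Note that (i) holds for $k=s-1$.

Lemma~\ref{zeros} applies with $k=s-1$, $\tau=1/2$, $\tau'=-1$ and $\gamma=2$. Use all $m$ zeros in Lemma~\ref{back} to define $w_{s-2}$. At the zero $e_s(1)$ put $\hat w_{s-2}=a_{s-2}-a_s$. If $s>2$, call $\theta_{s-2}$ the zero near $e_{s-1}(1/2)$ and give it the weight required by (iii). The other zeros get no weight.

Dividing (\ref{dual}) by its instance $u=U$, we obtain, for $k=s-1$ and the nodes $u\in E$ of $w_k$,
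\begin{equation}\label{prod}
\hat w_k(u)\,\hat w_{k-1}(u)=\left(\frac{L(u)R_k(u)}{L(U)R_k(U)}\right)^2,
\end{equation}
where $R_{s-1}(u)=(u-e_s(1))/(u-\theta_{s-1})$. This factor equals $-1$ at $e_s(0)$ and tends to $1$ at the other nodes concerned. Hence (ii) holds for $s-2$, and $\hat w_{s-2}(e_s(0))\to a_s$. Since $\varphi_{s-2}=\psi_{s-1}$, we have $a_s=a_{s-2}\tau_{s-2}$, which gives (i). Finally, $P(U)\to1/(1+a_{s-1})$ and $|P(\theta_{s-1})|\ge cU\delta^2=c/\delta$, where $c$ denotes a positive constant. This gives (iii).

\textit{Step 2: from $k$ to $k-1$, for $1\le k\le s-2$.} By (ii) and the preceding steps, $\hat w_k$ has order $\delta^4$ at $e_{k+1}(0),e_{k+1}(1)$ and order $\delta^3$ on $N$. So Lemma~\ref{zeros} applies to $\hat w_k$ with $(a,\tau,\tau',\gamma)=(a_k,\tau_k,\tau_{k+1},\gamma_k)$. With $\varphi=\varphi_{k+1}$ and $\psi=\psi_k$,
\begin{equation}\label{rot}
\frac{\tau'+\gamma}{\tau'}=\frac{\cos(\varphi-\psi)}{\cos\varphi\cos\psi},\qquad
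\frac{1-\tau'-\gamma}{1-\tau'}=\frac{\sin(\varphi-\psi)}{\sin\varphi\cos\psi}.
\end{equation}
Since $0<\varphi_{k-1}<\pi/2$, it follows that $\tau'+\gamma\notin\{0,1\}$.

In Lemma~\ref{back} select the zero of order $U$, the zero near $e_k(\tau_k)$, and the $m-2$ zeros attached to $e_{k+1}(0)$, $e_{k+1}(1)$ and the nodes of $N$. If $k>1$, call the second one $\theta_{k-1}$ and give it the weight required by (iii). The other selected zeros get no weight. By the properties of the $\tau_j$ and of $\tau'+\gamma$, each selected zero is at distance at least $c\delta$ from all other zeros and from all $\theta_j$, $j\ge k$. In particular, it depends continuously on $\sigma$. At most two selected zeros are within $o(1)$ of any $\theta_j$, so
\begin{equation}\label{PU}
P(U)\to\frac1{1+a_k},\qquad|P(\theta_j)|\ge cU\delta^2=c/\delta\quad(j\ge k).
\end{equation}
This proves (iii) for $k-1$.

The zeros not selected are $\theta_k'=e_{k+1}(\tau'+\gamma+o(1))$ and $\theta_j'=\theta_j+o(\delta)$ for $j>k$. Therefore (\ref{dual}) gives (\ref{prod}) on $E$, with
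\[
R_k(u)=\prod_{j=k}^{s-1}\frac{u-\theta_j'}{u-\theta_j}.
\]
The $\theta_j$ are at distance at least $c\delta$ from $E$, so the factors with $j>k$ tend to $1$. The factor with $j=k$ tends to the two numbers (\ref{rot}) at $e_{k+1}(0)$ and $e_{k+1}(1)$, and to $1$ elsewhere on $E$. This proves (ii) for $k-1$. At those two nodes, dividing (\ref{prod}) by (ii) gives $\hat w_{k-1}=(1+o(1))R_k^2\hat w_{k+1}$. Since $e_{k+1}=e_{k-1}$, we conclude from (\ref{angles}) that
\begin{align*}
\hat w_{k-1}(e_{k-1}(0))&\to a_{k+1}\frac{\cos^2(\varphi-\psi)}{\cos^2\psi}=a_{k-1}\tau_{k-1},\\
\hat w_{k-1}(e_{k-1}(1))&\to a_{k+1}\frac{\sin^2(\varphi-\psi)}{\cos^2\psi}=a_{k-1}(1-\tau_{k-1}).
\end{align*}
This is (i), and the induction is complete. By (iii), $w_0$ has $m+s$ nodes.

\textit{Step 3: the ratios.} We have $|w_k|=w_k(U)(1+a_k+o(1))$ and $w_k(U)=P(U)^2w_{k-1}(U)$. By (\ref{PU}), its analogue in Step 1, and (\ref{ak}),
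\[
\rho_k^2=\frac{|w_k|}{|w_{k-1}|}\to\frac1{(1+a_k)(1+a_{k-1})}=\sigma_k^2,\qquad1\le k\le s-1.
\]
Let $w^\flat$ be the restriction of $w_{s-2}$ to the $m+1$ nodes of $w_{s-1}$. By Lemma~\ref{back}, a cycle also maps $w^\flat$ to $w_{s-1}$. Lemma~\ref{mirror}(b) then gives $\rho_s^2=|w_{s-1}|/|w^\flat|$. Since $|w^\flat|=w_{s-2}(U)(1+a_s+o(1))$, this tends to $1/((1+a_{s-1})(1+a_s))=\sigma_s^2$.
\end{proof}

A fixed point argument now removes the error.

\begin{theorem}[The attainable cycle--convergence of GMRES($m$)]\label{main}
Let $m\ge4$ and $q\ge1$. Positive numbers $\sigma_1,\dots,\sigma_q$ are the first $q$ ratios of GMRES($m$) for some nonsingular normal matrix and some initial residual if and only if
\[
\sigma_1<\dots<\sigma_s=\sigma_{s+1}=\dots=\sigma_q\le1\qquad\text{for some }1\le s\le q.
\]
If $\sigma_q<1$, the matrix can be taken real, diagonal and positive definite, of order $m+s$.
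\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{mirror}. For sufficiency we may assume $s\ge2$: if $s=1$, realize the sequence $\sigma_1/2,\sigma_1,\sigma_1,\dots$ as below and start from $w_1$.

Let $\sigma_s<1$. Apply Lemma~\ref{approx} with $\sigma^*=(\sigma_1,\dots,\sigma_s)$. Let $2\eta$ be the side of $\Omega$, and let $\Phi(x)$ be the vector of the first $s$ ratios obtained for the parameter $x\in\Omega$. Fix $\delta$ so that $\|\Phi(x)-x\|_\infty\le\eta/2$ on $\Omega$. The continuous map $x\mapsto\sigma^*+x-\Phi(x)$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(x)=\sigma^*$. Since $w_{s-1}$ has $m+1$ nodes, all later ratios equal $\sigma_s$ by Lemma~\ref{mirror}(b). The $m+s$ nodes of $w_0$ are positive.

Now let $\sigma_s=1$. Choose $\Omega$, $\eta$ and $\delta$ as above, with $\sigma_s$ replaced by any number in $(\sigma_{s-1},1)$, and keep the last coordinate of the parameter fixed. Put $M_l=\sum_uw_{s-1}(u)u^{-l}>0$ and $\zeta=e^{2\pi i/(2m+1)}$. For large $R$, append to $w_{s-1}$ the nodes $u_j=1/(R\zeta^j)$, $j=1,\dots,2m$, with the positive weights
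\[
\frac2{2m+1}\sum_{l=1}^mM_lR^{-l}\big(1-\operatorname{Re}\zeta^{jl}\big)=O(1/R).
\]
Summing over the roots of unity shows that the enlarged weights satisfy $\sum_uw(u)u^{-l}=0$ for $l=1,\dots,m$. This means $r_{s-1}\perp A\K_m(A,r_{s-1})$, so all ratios from the $s$-th on equal $1$.

Repeat the backward steps from the enlarged weights, following the perturbed zeros and placing the same weights at them as before. As $R\to\infty$, the appended nodes contribute $O(1/R)$ to the Cauchy transform away from the origin. The selected zeros are simple and nonzero, so they persist, converge to their former positions, and remain continuous in the parameter. Moreover, $|P(u_j)|\to\infty$, so the appended weights are still $O(1/R)$ after the step. By induction, the first $s-1$ ratios converge uniformly to their former values. For large $R$ their error is at most $\eta$, and Brouwer's theorem applies to the first $s-1$ coordinates.
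\end{proof}

The theorem gives no control of the spectrum. The positive definite matrices above have condition numbers of order $\delta^{-3}$, where $\delta$ depends on the prescribed curve.

The result carries over to the conjugate gradient method (CG) and to MINRES.

\begin{corollary}[Restarted MINRES and CG]
Let $m\ge4$. Positive numbers $f(0),\dots,f(q)$ are the residual norms of MINRES restarted every $m$ steps on some Hermitian positive definite system if and only if $\sigma_k=f(k)/f(k-1)$ satisfy (\ref{cond}) with $\sigma_q<1$. The same holds for the $A$-norms of the errors of restarted CG.
\end{corollary}

\begin{proof}
MINRES has the residuals of GMRES. A CG cycle with initial error $e$ minimizes $\|p(A)A^{1/2}e\|$ over the same polynomials, so it acts on $A^{1/2}e$ as a GMRES cycle. Positive definiteness excludes stagnation. Apply Theorem~\ref{main} and scale $r_0$.
\end{proof}

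\section{Note on small restart parameters}

For $m\le2$ there are constraints beyond (\ref{cond}). In particular, the ratios cannot follow a long staircase, even approximately.

\begin{theorem}[Unattainable curves for $m\le2$]\label{small}
Let $m\in\{1,2\}$ and $0<\sigma_0<\dots<\sigma_7<1$. The sequence of length $24$ in which each $\sigma_i$ is repeated three times is not a limit of attainable sequences. In particular, some increasing sequences in $(0,1)$ are not attainable.
\end{theorem}

\begin{proof}
Suppose that, along a sequence of normal problems, $\rho_k\to\sigma_i$ for $k$ in the $i$-th \textit{block} $\{3i+1,3i+2,3i+3\}$. We pass to subsequences freely. Let $\mu_k$ be the spectral probability measure of $r_k/\|r_k\|$, now placed on the eigenvalues $z$ of $A$. By (\ref{orth}),
\begin{equation}\label{mu}
\rho_k^2\mu_k=|p_k|^2\mu_{k-1},\qquad\int h\overline{p_k}\,d\mu_{k-1}=\rho_k^2h(0)\quad(\deg h\le m).
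\end{equation}
So the function $g_k=p_{k+1}\overline{p_k}/\rho_k^2$ satisfies
\begin{equation}\label{g}
\int g_k\,d\mu_{k-1}=1,\qquad|g_k|^2\mu_{k-1}=(\rho_{k+1}/\rho_k)^2\mu_{k+1}.
\end{equation}
If $k$ and $k+1$ are in one block, it follows that $g_k\to1$ in $L^2(\mu_{k-1})$, and that $\mu_{k+1}-\mu_{k-1}\to0$ in total variation.

\textit{Step 1: limits.} Scale $A$ so that the smallest modulus of a root of $p_1\cdots p_{24}$ is $1$. We may assume that every root converges or tends to infinity. Then $p_k\to P_k$, and some $P_k$ is nonconstant. We may also assume that $\mu_k\to\xi_k$ vaguely, that is, against continuous functions of compact support. Let $\beta_k=1-\xi_k(\mathbb{C})$ be the mass lost at infinity. For $k$ in block $i$ we have $\sigma_i^2\xi_k=|P_k|^2\xi_{k-1}$. If $k+1$ is in the same block, then
\begin{equation}\label{flat}
\xi_{k+1}=\xi_{k-1},\qquad P_{k+1}\overline{P_k}=\sigma_i^2\quad\text{on the support of }\xi_{k-1}.
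\end{equation}
Hence all $\xi_k$ have the same support, which is compact because $|P_1P_2|=\sigma_0^2\ne1$ on it. Moreover, the complex measure $\omega_i=\sigma_i^{-2}\overline{P_k}\,\xi_{k-1}$ is the same for all $k$ in block $i$. For these $k$,
\begin{equation}\label{rep}
\int P_k\,d\omega_i=1-\beta_k,\qquad\int h\,d\omega_i=h(0)\quad\text{if }\deg h<\deg P_k.
\end{equation}
The first identity is immediate. For the second, write $p_k=p^{(1)}p^{(2)}$, where $p^{(1)}\to P_k$ carries the convergent roots and $p^{(2)}\to1$. Use $hp^{(2)}$ in (\ref{mu}). The region $|z|>R$ contributes $\rho_k^2\int_{|z|>R}(h/p^{(1)})\,d\mu_k=O(1/R)$, so we can pass to the limit. Taking $h=1$ for a nonconstant $P_k$ shows that the common support is not empty. By (\ref{flat}), each block then contains a nonconstant $P_k$.

\textit{Step 2: degrees.} Let $D_i\le\infty$ be the least degree of a polynomial $h$ with $\int h\,d\omega_i\ne h(0)$. By (\ref{rep}), $D_i\ge1$, and for $k$ in block $i$,
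\begin{equation}\label{deg}
\deg P_k\le D_i,\quad\text{with equality if and only if }\beta_k>0.
\end{equation}
Since $\xi_{3i+1}=\xi_{3i+3}$,
\begin{equation}\label{link}
\sigma_i^2\int P_{3i+4}\,d\omega_i=\int P_{3i+4}\overline{P_{3i+2}}\,d\xi_{3i+1}=\sigma_{i+1}^2\overline{\int P_{3i+2}\,d\omega_{i+1}}.
\end{equation}
By the Cauchy--Schwarz inequality, the middle term has modulus at most $\sigma_i\sigma_{i+1}$. So the last integral is not $1$, and $D_{i+1}\le\deg P_{3i+2}\le D_i$. Thus $m\ge D_1\ge\dots\ge D_7\ge1$, and four consecutive $D_i$ have a common value $d$.

Discard the earlier blocks and renumber, so that $D_0=\dots=D_3=d$. By (\ref{deg}), $\beta_2,\beta_5,\beta_8>0$. By (\ref{flat}), $\beta_0,\dots,\beta_6>0$, and so $P_1,\dots,P_6$ have degree $d$. Each of $p_1,\dots,p_6$ must have a root tending to infinity. Otherwise $|p_k(z)|\ge c|z|$ for large $|z|$, uniformly along the sequence, and $\int|p_k|^2d\mu_{k-1}\le1$ would give $\beta_{k-1}=0$. This is a contradiction unless $m=2$ and $d=1$.

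\textit{Step 3: the case $m=2$, $d=1$.} For $k=1,\dots,6$,
\[
p_k(z)=\big(1-(\alpha_k+o(1))z\big)(1-z/b_k),\qquad\alpha_k\ne0,\quad|b_k|\to\infty.
\]
By (\ref{rep}), $\int z\,d\omega_0=\beta_2/\alpha_2$ and $\int z\,d\omega_1=\beta_4/\alpha_4$. So (\ref{link}) becomes
\[
\sigma_1^2-\sigma_0^2=\alpha_4\overline{\alpha_2}\left(\frac{\sigma_1^2\beta_4}{|\alpha_4|^2}-\frac{\sigma_0^2\beta_2}{|\alpha_2|^2}\right).
\]
We will reach a contradiction by proving that
\begin{equation}\label{goal}
\sigma_1^2\beta_4/|\alpha_4|^2=\sigma_0^2\beta_2/|\alpha_2|^2.
\end{equation}

For bounded $z-b_k$ we have $p_k(z)=(\alpha_k+o(1))(z-b_k)$. Where $|z|\ge R$ and $|z-b_k|\ge R$, with $R$ large, we have $|p_k|\ge cR$, so this set has $\mu_{k-1}$-measure $O(R^{-2})$. Thus the lost mass $\beta_{k-1}$ lies in the discs $|z-b_k|\le R$, where the limit along the sequence is taken first and then $R\to\infty$. We call it the \textit{far part} of $\mu_{k-1}$.

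Assume that each difference $b_k-b_l$ converges or tends to infinity, and write $b_k\approx b_l$ in the first case. Convergence in total variation gives $b_1\approx b_3$ and $b_2\approx b_4\approx b_6$. By (\ref{g}), $g_3$ has mean $1$ and is bounded in $L^2(\mu_2)$. Its integral over the far part of $\mu_2$ therefore tends to
\begin{equation}\label{mean}
1-\int P_4\,d\omega_0=\beta_2\alpha_4/\alpha_2\ne0.
\end{equation}
By (\ref{g}) again, $\mu_4$ keeps positive mass at bounded distance from $b_3$. Hence $b_5\approx b_3$.

Suppose first that $b_2\approx b_3$. In the variable $x=z-b_2$, the measures $\mu_1$ and $\mu_3$ have a common vague limit $\chi$ of mass $\beta_1>0$. For $k=2,4$, put $x_k=\lim(b_k-b_2)$. By (\ref{mu}), the two sides of (\ref{goal}) are $\int|x-x_4|^2d\chi$ and $\int|x-x_2|^2d\chi$. The polynomial $h(z)=zp_k(z)/(b_k(b_k-z))$ vanishes at $0$, tends to $-\alpha_k$ for bounded $x$, and satisfies
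\[
|h(z)|\le\big(|b_k|^{-1}+|z-b_k|^{-1}\big)|p_k(z)|.
\]
Using it in (\ref{mu}) gives $\int(x-x_k)\,d\chi=0$. So $x_2=x_4$, and (\ref{goal}) follows.

Suppose now that $|b_2-b_3|\to\infty$. Put $T=b_3(b_3-b_2)/b_2$, so that $|T|^{-1}\le|b_3|^{-1}+|b_3-b_2|^{-1}\to0$. For bounded $z-b_3$ we have $p_k(z)=(\alpha_k+o(1))T$ for $k=2,4,6$. In the variable $x=T\overline{(z-b_3)}$, this gives
\[
g_k=(c_k+o(1))(x-x_k),\qquad x_k=T\overline{(b_k-b_3)},\qquad k=1,3,5,
\]
with constants $c_k\ne0$. Since $g_1\to1$ in $L^2(\mu_0)$, the far part of $\mu_0$ lies, up to mass $o(1)$, within $o(1)$ of the point $y=x_1+1/c_1$. The same is then true of $\mu_2$. Likewise, the far part of $\mu_4$ concentrates at $y'=x_5+1/c_5$. As $g_3$ is bounded in $L^2(\mu_2)$ and $x_3=0$, the point $y$ stays bounded, and (\ref{mean}) gives $c_3y\to\alpha_4/\alpha_2$. By (\ref{g}), the $\mu_4$-measure of any disc of fixed radius about $y$ tends to $(\sigma_0/\sigma_1)^2|\alpha_4/\alpha_2|^2\beta_2>0$. Hence $y'-y\to0$ and this limit equals $\beta_4$, which is (\ref{goal}).
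\end{proof}

Such additional constraints can never force the residual norms away from a decreasing sublinear curve by more than a factor of $2$. The proof approximates a log-convex sequence by a sum of geometric ones, a device similar to that of Erd\H{o}s and K\H{o}v\'ari \cite{EK} for entire functions.

\begin{theorem}[Attainability within a factor of $2$]
Let $m,q\ge1$, and let $f(0)>\dots>f(q)>0$ have nondecreasing ratios $\sigma_k=f(k)/f(k-1)$. For some nonsingular normal matrix and some $r_0$, GMRES($m$) gives
\[
f(k)/2\le\|r_k\|\le2f(k),\qquad k=0,\dots,q.
\]
\end{theorem}

\begin{proof}
For $0<x<1$, give equal weights to the $2m$ eigenvalues $\lambda$ defined by $p(\lambda)=x\pm i\sqrt{x(1-x)}$, where $p(z)=1-z^m$. On this group, $|p|^2=x$ and $\sum_\lambda\lambda^l\overline{p(\lambda)}=0$ for $l=1,\dots,m$. For a direct sum of such groups, $p$ is therefore the polynomial of every cycle. So any finite sum $\sum_ic_ix_i^k$, with $c_i>0$ and $0<x_i<1$, occurs as $\|r_k\|^2$.

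For $1\le j\le q$ put $\ell_j(k)=f(j)^2\sigma_j^{2(k-j)}$. Then $\ell_j\le f^2$, with equality at $j-1$ and $j$. By log-convexity, the sets $I_j=\{k:\ell_j(k)\ge f(k)^2/2\}$ are intervals, and they cover $\{0,\dots,q\}$. Take a minimal subcover, with indices $j_1<j_2<\cdots$. Each of its intervals has a point that belongs to no other. These points increase with the index, because $\ell_{j'}/\ell_j$ is nondecreasing for $j<j'$. Hence $I_{j_i}$ and $I_{j_{i+2}}$ are disjoint. Evaluating at $j_{i+2}$ and at $j_i$, and using the same monotonicity, we get
\[
\ell_{j_i}(k)\le\tfrac12\ell_{j_{i+2}}(k)\quad(k\ge j_{i+2}),\qquad
\ell_{j_{i+2}}(k)\le\tfrac12\ell_{j_i}(k)\quad(k\le j_i).
\]
For fixed $k$, split the terms according to the parity of $i$ and to whether $j_i\le k$. Each of the four parts sums to at most $2f(k)^2$. Thus $f^2/2\le\sum_i\ell_{j_i}\le8f^2$, and we realize $\|r_k\|^2=\frac12\sum_i\ell_{j_i}(k)$.
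\end{proof}

\section{Note on the necessity of normality}

Particular nonnormal matrices for which GMRES($m$) accelerates appear in \cite{Em,ZM,VL10,VL11}. We show that acceleration occurs for every nonsingular nonnormal matrix, apart from the trivial case in which the minimal polynomial has degree at most $m$ and $r_1=0$ always. The proof uses the relation between cycles for a matrix and its adjoint in dimension $m+1$, known from \cite[Lemma 2.4]{FLT}.

\begin{theorem}[Sublinearity characterizes normality]
Let $m\ge1$, and let $A$ be nonsingular with minimal polynomial of degree greater than $m$. The cycle--convergence of GMRES($m$) is sublinear for all $r_0\in\mathbb{C}^n$ with $r_1\ne0$ if and only if $A$ is normal. If $A$ is not normal, some $r_0$ gives $r_1\ne0$ and $r_2=0$, and for every $\varepsilon>0$ some $r_0$ gives $0<\rho_2<\varepsilon\rho_1$.
\end{theorem}

\begin{proof}
The normal case is Lemma~\ref{mirror}(a), so let $A$ be nonnormal. We first find an invariant subspace of dimension $m+1$ on which the restriction $B$ of $A$ is nonnormal and has a cyclic vector.

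If $A$ is diagonalizable, two eigenvectors for distinct eigenvalues are not orthogonal. Take their span together with eigenvectors for $m-1$ further distinct eigenvalues. Otherwise, the minimal polynomial $\pi$ of $A$ has a divisor $\pi_0$ of degree $m+1$ with a repeated root. Take the invariant subspace generated by $(\pi/\pi_0)(A)v$, where $v$ has minimal polynomial $\pi$. From now on we work in this subspace.

Some eigenvector $v_0$ of $B^H$ is not an eigenvector of $B$. If this were false, the span $W$ of the eigenvectors of $B^H$ would be invariant under $B$. Then $W^\perp$ would be invariant under $B^H$ and contain no eigenvector of $B^H$, so $W^\perp=0$. Thus $B$ and $B^H$ would have a common eigenbasis, and would commute.

The vectors that are not cyclic for $B^H$ lie in the finitely many hyperplanes orthogonal to eigenvectors of $B$. The hyperplane $v_0^\perp$ differs from all of them, so it contains a unit vector $y_0$ that is cyclic for $B^H$. Since $v_0^\perp$ is invariant under $B$ and has dimension $m$, there is a polynomial $p$ of degree at most $m$ with $p(0)=1$ and $p(B)y_0=0$.

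Let $y$ be any unit vector that is cyclic for $B^H$. Let $x\ne0$ be the residual of one cycle for $B^H$ started from $y$; it depends continuously on $y$. By (\ref{orth}),
\[
\langle x,y\rangle=\|x\|^2,\qquad\langle B^lx,y\rangle=0,\quad l=1,\dots,m.
\]
Hence $x\notin B\K_m(B,x)$. As $B$ is nonsingular, $x,Bx,\dots,B^mx$ are then independent, and $B\K_m(B,x)=y^\perp$. Starting GMRES($m$) from $r_0=x$ therefore gives
\[
r_1=\|x\|^2y,\qquad\rho_1=\|x\|,\qquad\rho_2\le\|p(B)y\|.
\]
For $y=y_0$ we get $r_2=0$. The vectors that are cyclic for both $B$ and $B^H$ are dense, and for them $\rho_2>0$. As they approach $y_0$, $\rho_2$ tends to $0$ while $\rho_1$ has a positive limit.
\end{proof}

\end{document}
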